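\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{result}{Result}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Cm}{\mathcal{C}_\mu}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hp}{\mathbb{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\PS}{\mathsf{PS}}

\title{Bounded Cumulative Regret with Unknown Regularity: Quasianalyticity and Holomorphic Space-Filling Curves in Global Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With exact evaluations, the Piyavskii--Shubert algorithm and its relatives optimize a sufficiently smooth function with a cumulative regret that stays bounded forever. They take a bound on the regularity as input. We determine when this input can be dropped, and at what price. Let the $k$th derivatives of the objective on $[0,1]^d$ be bounded by $BA^k\mu_1\cdots\mu_k$, where the nondecreasing sequence $\mu$ is given and $A,B$ are unknown. We show that one algorithm can have finite total regret on all such functions if and only if $\sum_k1/\mu_k=\infty$, which is the Denjoy--Carleman condition for quasianalyticity. When $A$ is known, the optimal total regret of deterministic algorithms is of order $A^d$. When it is unknown, the optimum is exponential in $A$ for real-analytic functions. For entire functions of order $\rho$ it is of order $A^{\max(d,\rho)}$, up to a factor $A^{o(1)}$ when $\rho=d\geq2$. In particular, for the Gaussian kernel in dimension $d\geq3$, ignorance of both the length scale and the norm costs only a constant factor. The main tool is a holomorphic space-filling curve. It shows that an entire function can be recovered on the whole cube from an optimal number of samples taken in an arbitrarily small ball.
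\end{abstract}

\section{Introduction}
In global optimization, an algorithm queries an unknown function $f$ on $\Theta=[0,1]^d$ at points $x_1,x_2,\ldots$ and observes the exact values $f(x_t)$. When a query is an operating point of a running system, each suboptimal query has a cost. With $f_*=\min_\Theta f$, the cumulative regret and the total regret are
\[
R_T(f)=\sum_{t=1}^T\big(f(x_t)-f_*\big),\qquad R_\infty(f)=\lim_{T\to\infty}R_T(f).
\]

Gokcesu and Gokcesu \cite{gg} showed that the total regret can be finite without any convexity. For a univariate function whose derivative is $H$-Lipschitz, their Piyavskii--Shubert variant has $R_\infty\leq H$. The algorithm must be told $H$. When the regularity is underestimated, their bounds acquire a term linear in $T$, and they list this dependence on prior knowledge among the limitations of their approach.

It may seem that the dependence cannot be removed. An algorithm without a regularity bound can never exclude a narrow well in an unexplored region. Yet an algorithm with finite total regret visits a region of fixed positive gap only finitely often. We show that the conflict is real for some function classes and not for others. Queries close to a good point are almost free, and for some classes they reveal the whole function. We identify these classes and find how many such queries are needed.

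\section{Related works}
The algorithm of Piyavskii \cite{piyavskii} and Shubert \cite{shubert} queries a minimizer of a lower bound built from a known Lipschitz constant $L$. Its cumulative regret was first studied in \cite{gg}, and Ozaki and Liu \cite{ozaki} improved the univariate Lipschitz bound to $2L$. For noise-free kernel bandits, following a question of Vakili \cite{vakili}, Iwazaki \cite{iwazaki} proved bounded regret for the Gaussian kernel and for Mat\'ern kernels of smoothness above $d$. Liu \cite{liu} settled the critical Mat\'ern smoothness and showed that the total regret there scales as the $d$th power of the inverse length scale. All these algorithms are given the Lipschitz constant, or the kernel and a norm bound.

For simple regret, unknown regularity is well understood \cite{jones,bull,bartlett}. The methods sample densely, as they must on classes that contain bump functions \cite{stephens}. For cumulative regret under noise, adaptation to an unknown H\"older exponent has a polynomial cost \cite{locatelli,hadiji}. Unknown kernel hyperparameters are treated in \cite{berkenkamp,ziomek}, with bounds that grow with $T$. The closest idea to ours is due to Yarotsky \cite{yarotsky}. He used the convergence of univariate Gaussian interpolation at arbitrary nodes to prove fast convergence of expected improvement on sufficiently analytic objectives. We know of no earlier horizon-free cumulative regret bound for these classes with unknown regularity.

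Our analysis of general classes uses Bang's propagation argument \cite{bang}, as presented by Nazarov, Sodin and Volberg \cite{nsv}, and the classical convolution construction of bump functions \cite[Section 1.3]{hormander}. The stability of univariate analytic extrapolation is studied in \cite{demanet,trefethen}. Space-filling curves are a standard way to reduce multivariate optimization to one variable \cite{strongin}, and \cite{gg} uses a path through cube centers for this purpose. Those reductions preserve H\"older continuity, whereas we need to preserve analyticity. Holomorphic Peano curves go back to Salem and Zygmund \cite{salem}, and the interleaving of digits in our construction to Lebesgue and Schoenberg \cite{schoenberg}. Our curve fills a real cube inside $\mathbb{C}^d$ with an integral modulus of continuity that is sharp enough for optimal sampling.

\section{Main results and contributions}
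We write $|\cdot|$ for the maximum norm on $\R^d$ and $\mathbb{C}^d$, and $|f|_k=\max_{\alpha_1+\cdots+\alpha_d=k}\sup_\Theta|\partial^\alpha f|$. Logarithms are natural.

\begin{definition}
A weight is a sequence $1=\mu_1\leq\mu_2\leq\cdots$. Put $M_0=1$ and $M_k=\mu_1\cdots\mu_k$. For $A\geq1$, let
\[
\F(A)=\{f\in C^\infty(\Theta):\ |f|_k\leq A^kM_k\text{ for all }k\geq0\}.
\]
The Denjoy--Carleman class of $\mu$ is $\Cm=\bigcup_{A\geq1,B>0}B\F(A)$. For $s\geq1$, let
\[
N(s)=\sup\Big\{n\geq1:\ \sum_{k=1}^n1/\mu_k\leq s\Big\}.
\]
\end{definition}

Here $A$ is an inverse length scale and $B$ is an amplitude. The function $N$ is a version of the Bang degree \cite{nsv}. It satisfies $N(s)\geq\lfloor s\rfloor$ and $N(2s)\geq2N(s)$. It is finite for all $s$ exactly when $\sum1/\mu_k=\infty$, that is, when $\Cm$ is quasianalytic.

Positive constants $c,C$ depend only on $d$ and $\mu$ and may change from line to line. Unless stated otherwise, an algorithm is deterministic, as in \cite{gg}. It knows $d$ and $\mu$, but none of $A$, $B$ and $T$. Let $f_0(x)=x^{(1)}/16$, where $x^{(1)}$ is the first coordinate. This linear function lies in $\F(1)$.

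\begin{result}[Existence]\label{res1}
There is an algorithm with $R_\infty(f)<\infty$ for every $f\in\Cm$ if and only if $\sum_k1/\mu_k=\infty$. The condition is necessary for randomized algorithms too.
\end{result}

Thus a single algorithm has finite total regret on every real-analytic function ($\mu_k=k$). No algorithm achieves this on $C^\infty(\Theta)$, or on a Mat\'ern space.

\begin{result}[Price of unknown regularity]\label{res2}
If $A\geq2\pi$ is known, the optimal value of $\sup_{\F(A)}R_\infty$ is of order $A^d$. If $A$ is unknown and $\Cm$ is quasianalytic, one algorithm has
\[
\sup_{f\in\F(A)}R_\infty(f)\leq CA^{2d-2}N(CA)\qquad\text{for all }A\geq1.
\]
Every algorithm with $R_\infty(f_0)<\infty$ has
\[
\sup_{f\in\F(A)}R_\infty(f)\geq c\max\{A^d,N(cA)\}\qquad\text{for all }A\geq C(1+R_\infty(f_0))^2.
\]
\end{result}

For $d=1$ the two bounds match for every weight, up to constant factors inside and outside $N$. For real-analytic functions they place the optimum between $e^{cA}$ and $e^{CA}$ in every dimension.

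Our main result concerns the power weights $\mu_k=k^{1-1/\rho}$, $\rho\geq1$. Then $\Cm$ consists of the entire functions, real on $\R^d$, with $\log|f(z)|\leq O(1+|z|^\rho)$, and $N(s)$ is of order $s^\rho$. Define
\[
\nu(a)=\begin{cases}a^d\exp\big(2d\sqrt{\log a}\big),&\rho=d\geq2,\\ a^{\max(d,\rho)},&\text{otherwise.}\end{cases}
\]

\begin{result}[Entire functions]\label{res3}
For a power weight, one algorithm has $R_\infty(f)\leq CB\nu(A)$ for all $A\geq1$, $B>0$ and $f\in B\F(A)$.
\end{result}

By Result~\ref{res2}, the dependence on $A$ is optimal, up to the factor $A^{o(1)}$ when $\rho=d\geq2$. So adaptation costs a constant factor when $d>\rho$ and a factor $A^{\rho-d}$ when $d<\rho$. The Gaussian kernel corresponds to $\rho=2$.

Behind Result~\ref{res3} is a sampling theorem (Theorem~\ref{thm:probe}): $C\nu(A)$ values in any ball, however small, determine a function in $\F(A)$ to constant accuracy on all of $\Theta$. Truncating the Taylor series would take about $A^{\rho d}$ coefficients. For $d>\rho$, our count has the same order as the count needed when samples may be placed anywhere.

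\section{Algorithmic framework for unknown regularity}\label{sec:framework}
Our algorithms work in stages. Each stage picks a promising point, called the anchor, and queries a tight cluster around it.

\begin{definition}
A finite set $Z\subset\Theta$ is an $a$-probe if every $h\in\F(a)$ that vanishes on $Z$ has $|h|_0\leq1/2$.
\end{definition}

The values on a probe are fitted in the norm
\[
\|g\|_{a,q}=\max\Big\{a^{-q}|g|_0,\ \sup_{k\geq q}\frac{|g|_k}{a^kM_k}\Big\},
\]
where $q\geq0$ is an integer. For $q=0$ its unit ball is $\F(a)$.

\begin{algorithm}[ht]
\caption{Anchor, probe and fit}\label{alg}
\begin{algorithmic}[1]
\STATE Input: an integer $q$, stage sizes $n_j$, a probe construction and an anchor rule.
\FOR{$j=0,1,2,\ldots$}
\STATE Choose $\hat x_j\in\Theta$ by the anchor rule.
\STATE Query a probe $Z_j$ of at most $n_j$ points in $U_j=\{x\in(0,1)^d:|x-\hat x_j|<2^{-j}/n_j\}$.
\STATE Among smooth functions that agree with $f$ on $Z_j$, choose $g_j$ with $\|g_j\|_{2^j,q}$ at most twice the infimum.
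\ENDFOR
\end{algorithmic}
\end{algorithm}

The infimum is finite because polynomials have finite norm. If it is zero, then $g_j=0$ fits the data. For $f\in B\F(A)$ we have $|f(x)-f(y)|\leq dBA|x-y|$, so the probe of stage $j$ incurs regret at most
\begin{equation}\label{eq:probecost}
n_j\big(f(\hat x_j)-f_*\big)+dBA2^{-j}.
\end{equation}

We will use the following standard interpolation inequality.

\begin{lemma}\label{lem:LK}
For each $q\geq1$ there is $K_q\geq1$, depending only on $q$ and $d$, such that
\[
|h|_k\leq K_q\big(\lambda^{-k}|h|_0+\lambda^{q-k}|h|_q\big)\qquad\text{for }h\in C^q(\Theta),\ 0\leq k<q,\ 0<\lambda\leq1.
\]
\end{lemma}
\begin{proof}
Any $x\in\Theta$ lies in a subcube of side $\lambda$. On it, the Taylor polynomial of degree $q-1$ at $x$ is bounded by $|h|_0+(d\lambda)^q|h|_q$. Rescale to the unit cube and use the equivalence of norms on polynomials of degree below $q$.
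\end{proof}

\section{Regret analysis for Denjoy--Carleman classes}

\subsection{Optimizing with a known derivative bound}
We first define a routine $\PS(H)$, a higher-order relative of the dyadic Piyavskii--Shubert variant in \cite{gg}. Its ingredients are standard. The nodes form a barycentric spanner \cite{awerbuch}, and a local interpolation policy also appears in \cite{liu}.

Let $D=\binom{2d}{d}$, $\epsilon_j=(1+2D)H(d2^{-j})^{d+1}$ and $S_0=\Theta$. In phase $j\geq0$, partition $\Theta$ into $2^{jd}$ dyadic cubes. For each cube $Q$ that meets $S_j$, take a basis $v_1,\ldots,v_m$ of the restrictions to $S_j\cap Q$ of the polynomials of degree at most $d$. Here $m\leq D$. Query points $z_1,\ldots,z_m\in S_j\cap Q$ at which $|\det(v_i(z_k))|$ is at least half its supremum, and let $p_j$ be the resulting interpolant on $S_j\cap Q$. Then keep the nonempty set
\[
S_{j+1}=\big\{x\in S_j:\ p_j(x)-\epsilon_j\leq\inf\nolimits_{S_j}p_j+\epsilon_j\big\}.
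\]
The routine is defined for every $f$ and never stops.

\begin{lemma}\label{lem:PS}
If $B,H\geq1$, $|f|_0\leq B$ and $|f|_{d+1}\leq H$, then $\PS(H)$ has $R_\infty(f)\leq CBH^{d/(d+1)}$.
\end{lemma}
\begin{proof}
By Cramer's rule, the Lagrange basis functions are bounded by $2$ on $S_j\cap Q$. A Taylor polynomial approximates $f$ on $Q$ within $H(d2^{-j})^{d+1}$. Hence $|f-p_j|\leq\epsilon_j$ on $S_j$. By induction every minimizer stays in every $S_j$, and $f-f_*\leq4\epsilon_j$ on $S_{j+1}$. Phase $j$ has at most $D2^{jd}$ queries, so
\[
R_\infty(f)\leq CB\sum_{j\geq0}2^{jd}\min\{1,H2^{-j(d+1)}\}\leq CBH^{d/(d+1)}.\qedhere
\]
\end{proof}

With $H=A^{d+1}M_{d+1}$, this gives total regret $CA^d$ on $\F(A)$ when $A$ is known.

\subsection{Optimizing quasianalytic functions}
We next show that a valid $H$ can be learned from probes.

\begin{lemma}\label{lem:rays}
Suppose $\sum1/\mu_k=\infty$ and $a\geq1$. Every nonempty open $U\subset(0,1)^d$ contains an $a$-probe $Z$ of at most $Ca^{2d-2}N(Ca)$ points with the following further property: every $h\in\F(a)$ that vanishes on $Z$ has $|h|_{d+1}\leq C/a$.
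\end{lemma}
\begin{proof}
Fix $x_0\in U$ and a $(8da^2)^{-1}$-net $Y$ of $\partial\Theta$ with $|Y|\leq Ca^{2d-2}$. Let $n=N(\lceil a\rceil+1+eda)$. Since each $1/\mu_k\leq1$,
\begin{equation}\label{eq:length}
\sum_{\lceil a\rceil<m\leq n}\frac1{eda\mu_m}>1.
\end{equation}
For each $y\in Y$, put into $Z$ the points $x_0+t(y-x_0)$ for $n$ distinct values $t\in[0,\delta]$. Here $\delta\leq1/(eda\mu_n)$ is small enough that they all lie in $U$.

Let $h\in\F(a)$ vanish on $Z$ and put $u(t)=h(x_0+t(y-x_0))$. Then $|u^{(k)}|\leq W_k:=(da)^kM_k$ on $[0,1]$. We follow Bang \cite{bang,nsv}. Say that $t$ has order $m$ if $|u^{(k)}(t)|\leq e^{k-m}W_k$ for all $k\geq0$; for $k\geq m$ this is automatic. By Rolle's theorem, $u^{(k)}$ has a zero in $[0,\delta]$ for each $k<n$. Therefore $|u^{(k)}(0)|\leq\delta^{n-k}W_n\leq e^{k-n}W_k$, and $0$ has order $n$.

If $t$ has order $m$, $t+\tau\in[0,1]$ and $|\tau|\leq1/(eda\mu_m)$, then for $k<m$ Taylor's formula gives
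\[
|u^{(k)}(t+\tau)|\leq\sum_{i=0}^{m-k}e^{k+i-m}W_{k+i}\frac{|\tau|^i}{i!}\leq e^{k-m}W_k\sum_{i\geq0}\frac1{i!}.
\]
So $t+\tau$ has order $m-1$. By \eqref{eq:length}, every $t\in[0,1]$ has order $\lceil a\rceil$, and $|u|\leq e^{-a}$.

Every point of $\Theta$ is within $(8da^2)^{-1}$ of a segment $[x_0,y]$ with $y\in Y$. Hence
\begin{equation}\label{eq:between}
|h|_0\leq e^{-a}+\frac{|h|_1}{8a^2}\leq\frac1e+\frac18<\frac12.
\end{equation}
For the last claim let $q=2d+3$. We may assume $a^2\geq K_q$, since the claim is trivial for bounded $a$. Lemma~\ref{lem:LK} with $\lambda=K_q/a^2$ gives $|h|_1/(8a^2)\leq|h|_0/8+Ca^{-q}$. So $|h|_0\leq Ca^{-q}$ by \eqref{eq:between}. The same lemma with $\lambda=a^{-2}$ now gives $|h|_{d+1}\leq Ca^{2d+2-q}=C/a$.
\end{proof}

Run Algorithm~\ref{alg} with $q=0$ and the $2^j$-probes of Lemma~\ref{lem:rays}. Let $n_j$ be the size bound in that lemma, rounded up. For the anchors, keep a separate copy of $\PS(H)$ for each $H\in\{1,2,4,\ldots\}$. Put $H_0=1$, and let $H_{j+1}$ be the least power of two that is at least $|g_j|_{d+1}+1$. In stage $j$, resume the copy $\PS(H_j)$ for $n_j$ queries and take the best of them as $\hat x_j$.

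\begin{theorem}\label{thm:general}
If $\sum1/\mu_k=\infty$, this algorithm has $R_\infty(f)<\infty$ for every $f\in\Cm$. It has $R_\infty(f)\leq CA^{2d-2}N(CA)$ for every $A\geq1$ and $f\in\F(A)$.
\end{theorem}
\begin{proof}
Let $f\in B\F(A)$ with $B\geq1$. If $2^j\geq A$, then $(f-g_j)/(3B)$ lies in $\F(2^j)$ and vanishes on $Z_j$. So $|f-g_j|_{d+1}\leq CB2^{-j}$. Hence there is $j_0$ with $2^{j_0}\leq C\max(A,B)$ such that $|f-g_j|_{d+1}\leq1$ for all $j\geq j_0$. It follows that
\[
|f|_{d+1}\leq H_j\leq2(|f|_{d+1}+2)\leq CBA^{d+1}\qquad(j>j_0).
\]
Thus every copy used after stage $j_0$ satisfies the hypotheses of Lemma~\ref{lem:PS}. Summing over the powers of two, these copies incur regret at most $CB(BA^{d+1})^{d/(d+1)}\leq CB^2A^d$ in total. By \eqref{eq:probecost} and the anchor rule, the probes after stage $j_0$ incur at most the same amount plus $2dBA$. Each earlier query costs at most $2B$. Therefore
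\[
R_\infty(f)\leq4B\sum_{j\leq j_0}n_j+CB^2A^d<\infty.
\]
For $B=1$, the stated bound follows from $N(2s)\geq2N(s)$ and $N(s)\geq\lfloor s\rfloor$.
\end{proof}

\subsection{Lower bounds}
Without quasianalyticity, a well can be hidden forever.

\begin{theorem}\label{thm:impossible}
Suppose $\sigma=\sum1/\mu_k<\infty$. If a randomized algorithm has $R_\infty(f_0)<\infty$ with positive probability, then there is $f\in\Cm$ on which, with positive probability, $R_T(f)\geq15T/16$ for all $T$.
\end{theorem}
\begin{proof}
When $R_\infty(f_0)<\infty$, only finitely many queries have first coordinate above $1/2$. By countable additivity, some closed interval $I\subset(1/2,1)$ with rational endpoints and length $\delta>0$ is avoided by all first coordinates with positive probability.

Convolve the indicator of the middle half of $I$ with the centered uniform densities of lengths $\delta/(2\sigma\mu_k)$, $k\geq1$. The result $w$ is supported in $I$, takes values in $[0,1]$, and equals $1$ at the center of $I$. The derivative of a uniform density of length $\ell$ has total variation $2/\ell$, so $|w^{(k)}|\leq(4\sigma/\delta)^kM_k$. Thus $f(x)=f_0(x)-w(x^{(1)})$ lies in $\Cm$ and has $f_*\leq-15/16$. With the same random seed, the runs on $f$ and $f_0$ coincide whenever the latter avoids $I$. All observed values are then nonnegative.
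\end{proof}

Theorems~\ref{thm:general} and \ref{thm:impossible} prove Result~\ref{res1}. In a quasianalytic class, a well can still be hidden from $N(cA)$ clustered queries.

\begin{lemma}\label{lem:well}
Let $n\geq1$ and $s\geq\sum_{k\leq n}1/\mu_k$. Given at most $n$ points in $[0,1/32]$, there is a smooth $w$ on $[0,1]$ that vanishes at them, satisfies $w\geq1/4$ on $[9/16,1]$, and has $|w^{(k)}|\leq\frac54(26s)^kM_k$ for all $k\geq0$.
\end{lemma}
\begin{proof}
Monotonicity of $\mu$ gives $k\leq s\mu_k$ for $k\leq n$. Let $m=8n$ and
\[
g(z)=\sum_{j=m/2}^m\binom mj u^j(1-u)^{m-j},\qquad u=\sin^2(\pi z/2).
\]
This trigonometric polynomial has frequencies at most $\pi m$. As a binomial tail probability, it lies in $[0,1]$ on $\R$ and is at least $1/2$ on $[1/2,3/2]$. For complex $|z|\leq1/8$ we have $|u|\leq\sinh^2(\pi/16)<0.04$, so $|g(z)|\leq2^m(0.04\cdot1.04)^{m/2}\leq2^{-m}$.

Let $w_0$ be the convolution of $g$ with the centered uniform densities of lengths $1/(8s\mu_k)$, $k\leq n$. These lengths sum to at most $1/8$. So $w_0\geq1/2$ on $[9/16,1]$, and $|w_0(z)|\leq2^{-m}$ for $|z|\leq1/16$. Let the $k$th derivative fall on the $k$th density when $k\leq n$, at the cost of a factor $16s\mu_k$. Let it fall on $g$ when $k>n$; by Bernstein's inequality this costs $8\pi n\leq26s\mu_k$. Hence $|w_0^{(k)}|\leq(26s)^kM_k$.

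Let $P$ be the Newton interpolant of $w_0$ at the given points, of degree below $n$. By Cauchy's estimate, a divided difference of order $i$ is at most $32^i2^{-m}$ in modulus. On $[0,1]$, the $k$th derivative of the corresponding product of $i$ linear factors is at most $k!\,2^i$. So for $k<n$,
\[
|P^{(k)}|\leq k!\,64^n2^{-8n}\leq k!/4\leq s^kM_k/4.
\]
The function $w=w_0-P$ has the required properties.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider a deterministic algorithm, which may know $T$.
\begin{enumerate}
\item For every $A\geq2\pi$, some $f\in\F(A)$ has $R_T(f)\geq\min\{T,cA^d\}$, even if $A$ is known.
\item If $R_T(f_0)\leq R$ and $A\geq C(1+R)^2$, some $f\in\F(A)$ has $R_T(f)\geq\frac1{16}\min\{T,N(A/27)\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first claim let $m=\lfloor A/2\pi\rfloor$, and answer $0$ to the first $\min\{T,(2m+1)^d-1\}$ queries. Some nonzero real trigonometric polynomial, of period $1$ and degree at most $m$ in each variable, vanishes at all of them. Scale it so that $|f|_0=1$ and $f_*=-1$. Bernstein's inequality gives $f\in\F(A)$, and each of these queries costs $1$.

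For the second claim let $s=A/27$ and $n=\min\{T,N(s)\}$. Run the algorithm on $f_0$ for $n$ steps, and let $t_i$ be the first coordinates of its queries. Apply Lemma~\ref{lem:well} to those $t_i$ that lie in $[0,1/32]$. The number $J$ of the others is at most $512R$. Choose $p\in[9/16,1]$ at distance at least $1/(5J+5)$ from each of them, and put
\[
v(t)=\prod_{i:\,t_i>1/32}\sin\frac{\pi(t-t_i)}{2(p-t_i)}.
\]
Then $v(p)=1$ and $|v^{(k)}|\leq(8J(J+1))^k\leq s^k$, provided $C$ is large. By the Leibniz rule, $|(wv)^{(k)}|\leq\frac54(27s)^kM_k$. Hence $f(x)=f_0(x)-\frac12(wv)(x^{(1)})$ lies in $\F(A)$. It agrees with $f_0$ at the $n$ queries, so the algorithm makes the same queries on $f$ and sees nonnegative values. Finally, $f_*\leq\frac1{16}-\frac18=-\frac1{16}$.
\end{proof}

Letting $T\to\infty$ and using Lemma~\ref{lem:PS} and Theorem~\ref{thm:general}, we obtain Result~\ref{res2}.

\section{Regret analysis for entire functions}
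In this section $\mu_k=k^{1-1/\rho}$. The probes of Lemma~\ref{lem:rays} pay about $a^\rho$ points on each of many rays. We replace all the rays by one holomorphic curve $\varphi$. Every sample is then a zero of the single function $h\circ\varphi$, and helps to control $h$ everywhere.

\subsection{Building a holomorphic space-filling curve}
Assume $d\geq2$ and $\rho>1$ in this subsection. Let $\Hp$ be the open upper half-plane.

\begin{proposition}\label{prop:curve}
For every $x_0\in\Theta$ and $0<\epsilon<1$ there is a continuous map $\varphi:\overline\Hp\to\mathbb{C}^d$, holomorphic in $\Hp$ and real on the imaginary axis, with $\varphi(\ii)=x_0$ and $|\varphi|\leq C\nu(1/\epsilon)$, such that the following holds. For every $x\in\Theta$ there is $t_x\in[1/2,3/2]$ with
\begin{equation}\label{eq:curve}
|\varphi(t_x)-x|\leq\epsilon,\qquad\int_\R\frac{|\varphi(t)-\varphi(t_x)|^\rho}{(t-t_x)^2}\,dt\leq C\epsilon^\rho\nu(1/\epsilon).
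\end{equation}
\end{proposition}

For $\rho\neq d$, this is the bound that an ordinary Peano curve with H\"older exponent $1/d$ satisfies when stopped at resolution $\epsilon$. The difficulty is to obtain it for a holomorphic map. When $\rho<d$ we cannot afford to lose a constant factor at each scale, so our building blocks must be nearly linear.

Call a function admissible if it is bounded and continuous on $\overline\Hp$, holomorphic in $\Hp$, and purely imaginary on the imaginary axis. Write $I_\theta=[-\frac12+\theta,\frac12-\theta]$. We begin with a holomorphic sawtooth.

\begin{lemma}\label{lem:saw}
For $0<\theta\leq1/100$ there are a $1$-periodic admissible function $\psi$ and a number $1\leq E(\theta)\leq\exp(C\theta^{-8})$ such that:
\begin{enumerate}
\item $\psi$ is real and smooth on $I_\theta$, with $\psi(0)=0$ and $|\psi'-1|\leq\theta$ there;
\item $|\psi(\zeta)|\leq E(\theta)$ and $|\psi(\zeta)-\psi(t)|\leq E(\theta)|\zeta-t|$ for all $\zeta\in\overline\Hp$ and $t\in I_\theta+\Z$.
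\end{enumerate}
\end{lemma}
\begin{proof}
The function $\beta(v)=v/(1+\sqrt{1-v^2})$ maps $\mathbb{C}\setminus\{v\in\R:|v|\geq1\}$ conformally onto the unit disc, with inverse $v=2\beta/(1+\beta^2)$. It is odd and real on $(-1,1)$. Its restriction to $\Hp$ extends continuously to $\overline\Hp\cup\{\infty\}$. Since $\tan\pi\zeta$ maps $\Hp$ into $\Hp$, the function $\sigma(\zeta)=\beta(\theta\tan\pi\zeta)$ is admissible, $1$-periodic and bounded by $1$.

On $I_{\theta/2}$ we have $|\theta\tan\pi t|\leq2/\pi$. So there $\sigma$ is real, $|\sigma'|\leq C/\theta$, and $G(\sigma(t))=t$, where
\[
G(u)=\frac1\pi\arctan\frac{2u}{\theta(1+u^2)},\qquad u\in\R.
\]
The function $G$ is odd, with $|G|\leq1/2$ and $|G''|\leq C\theta^{-2}$. Put
\[
P(z)=\frac\lambda{\sqrt\pi}\int_\R G(u)e^{-\lambda^2(z-u)^2}du.
\]
Then $P$ is entire, odd and real on $\R$, so it is purely imaginary on the imaginary axis. Also $|P|\leq e^{\lambda^2}$ on the closed unit disc, and $|P'-G'|\leq C\theta^{-2}/\lambda$ on $\R$. For $\lambda$ a large constant multiple of $\theta^{-4}$, the function $\psi=P\circ\sigma$ satisfies the first claim, even on $I_{\theta/2}$.

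By reflection, $\psi$ extends with the same bound to the disc of radius $\theta/2$ about any $t\in I_\theta$. The Schwarz lemma gives $|\psi(\zeta)-\psi(t)|\leq4e^{\lambda^2}|\zeta-t|/\theta$ in this disc, and outside it the inequality is trivial. Take $E(\theta)=4e^{\lambda^2}/\theta$.
\end{proof}

For an integer $\Lambda\geq1/\theta$, define $\Psi=(\Psi^{(1)},\ldots,\Psi^{(d)})$ by
\[
\Psi^{(k)}(\zeta)=\psi(\Lambda^{k-1}\zeta)-\Lambda^{-1}\psi(\Lambda^k\zeta).
\]
Superscripts in parentheses denote coordinates here. Each coordinate is nearly a staircase, and reads one digit of its argument in base $\Lambda$. The next lemma chooses these $d$ digits to approximate a moving target. After rescaling, the residual is again a moving target of almost the same size.

\begin{lemma}\label{lem:digits}
Let $y:I_\theta\to\R^d$ be $\lambda$-Lipschitz, with $\lambda\leq1$ and $|y|\leq\frac12-4\theta$. There is an integer $n$ such that $\tau(u)=(n+u)/\Lambda^d$ maps $I_\theta$ into itself, $\Lambda^k\tau(I_\theta)\subset I_\theta+\Z$ for $0\leq k\leq d$, and
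\[
y^+(u)=\Lambda\big(y(\tau(u))-\Psi(\tau(u))\big),\qquad u\in I_\theta,
\]
is real, $3\theta$-Lipschitz and bounded by $(1+3\theta+2\lambda)/2$.
\end{lemma}
\begin{proof}
We choose integers $n_0=0,n_1,\ldots,n_d$ for which the intervals $J_k=\Lambda^{-k}(n_k+I_\theta)$ are nested. Given $n_{k-1}$, consider the points $t_m=\Lambda^{-k}(\Lambda n_{k-1}+m)$ for integers $|m|\leq m_0:=\lfloor(\frac12-2\theta)\Lambda\rfloor$. Since $\Lambda\geq1/\theta$, each interval $t_m+\Lambda^{-k}I_\theta$ lies in $J_{k-1}$. Moreover $\Psi^{(k)}(t_m)=\psi(m/\Lambda)$, and
\[
\pm\psi(\pm m_0/\Lambda)\geq(1-\theta)(\tfrac12-3\theta)\geq\tfrac12-4\theta.
\]
So $e_m=y^{(k)}(t_m)-\psi(m/\Lambda)$ is nonnegative at $m=-m_0$ and nonpositive at $m=m_0$. Consecutive values differ by at most $(1+\theta+\lambda)/\Lambda$. Choose $m$ with $|e_m|\leq(1+\theta+\lambda)/(2\Lambda)$ and set $n_k=\Lambda n_{k-1}+m$.

For $t\in J_k$, both $\Lambda^{k-1}t$ and $\Lambda^kt$ lie in $I_\theta+\Z$. So $\Psi^{(k)}$ is real on $J_k$, and its derivative $\Lambda^{k-1}(\psi'(\Lambda^{k-1}t)-\psi'(\Lambda^kt))$ has modulus at most $2\theta\Lambda^{k-1}$. Hence, on $J_k$,
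\[
|y^{(k)}-\Psi^{(k)}|\leq|e_m|+\frac{\lambda+2\theta\Lambda^{k-1}}{2\Lambda^k}\leq\frac{1+3\theta+2\lambda}{2\Lambda}.
\]
Take $n=n_d$, so that $\tau(I_\theta)=J_d$. The Lipschitz constant of $y^+$ is at most $\Lambda^{1-d}(\lambda+2\theta\Lambda^{d-1})$. This is at most $3\theta$ because $d\geq2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:curve}]
Take $\theta_1\leq\cdots\leq\theta_L=\theta_{L+1}\leq1/100$ and integers $\Lambda_l\geq1/\theta_l$, to be chosen in Step 3. Let $\Psi_l$ be the map built from $(\theta_l,\Lambda_l)$. Put $\kappa_1=4$, and $\kappa_l=1+20\theta_{l+1}$ for $l\geq2$. With empty products equal to $1$, define
\[
Q_l=\Lambda_1\cdots\Lambda_l,\qquad r_l=\frac{\kappa_1\cdots\kappa_{l-1}}{Q_{l-1}},\qquad
\Phi(\zeta)=\sum_{l=1}^Lr_l\Psi_l(Q_{l-1}^d\zeta),\qquad
\Gamma=\sum_{l=1}^Lr_lE(\theta_l)Q_l^{d/\rho}.
\]
Note that $r_l\leq1\leq\Gamma$ and $|\Phi|\leq2\Gamma$.

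\emph{Step 1: hitting a moving target.} Let $y:[-\frac12,\frac12]\to\R^d$ be $1$-Lipschitz with $|y|\leq1/3$. We construct maps $\tau_l(u)=(m_l+u)/Q_{l-1}^d$ with $m_l\in\Z$, and real functions $y_l$ on $I_{\theta_l}$, such that
\[
y(t)-\sum_{i<l}r_i\Psi_i(Q_{i-1}^dt)=r_ly_l(u)\quad\text{at }t=\tau_l(u),\qquad|y_l|\leq\tfrac12-4\theta_l.
\]
For $l\geq2$ the function $y_l$ will be $3\theta_l$-Lipschitz.

Start with $m_1=0$ and $y_1=y$. Given $y_l$, apply Lemma~\ref{lem:digits}, and set $\tau_{l+1}=\tau_l\circ\tau$ and $y_{l+1}=y^+/\kappa_l$ on $I_{\theta_{l+1}}\subset I_{\theta_l}$. The identity persists because $\Psi_l$ is $1$-periodic. The bound persists for $l=1$ because $3.03/8<0.46$. It persists for $l\geq2$ because $1+9\theta\leq(1+20\theta)(1-8\theta)$ when $0\leq\theta\leq1/100$.

At $t_*=\tau_{L+1}(0)$ we obtain $|y(t_*)-\Phi(t_*)|\leq r_{L+1}$. Also $\Lambda_l^kQ_{l-1}^dt_*\in I_{\theta_l}+\Z$ for all $l\leq L$ and $0\leq k\leq d$. Lemma~\ref{lem:saw} therefore gives, for every real $t$,
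\[
|\Psi_l(Q_{l-1}^dt)-\Psi_l(Q_{l-1}^dt_*)|\leq4E(\theta_l)\min\{1,Q_l^d|t-t_*|\}.
\]
We have $\int_\R\min\{1,Q|s|\}^\rho s^{-2}ds=2Q\rho/(\rho-1)$. So Minkowski's inequality yields
\begin{equation}\label{eq:Phi}
\int_\R\frac{|\Phi(t)-\Phi(t_*)|^\rho}{(t-t_*)^2}\,dt\leq C\Gamma^\rho.
\end{equation}
Since $\Phi$ is $1$-periodic, the same conclusions hold for targets defined on $[\frac12,\frac32]$.

\emph{Step 2: passing through $x_0$.} With $\beta$ as in Lemma~\ref{lem:saw}, let
\[
\chi(\zeta)=C_0\,\beta(\zeta/2)\big(\beta(\zeta/2)^2-\beta(\ii/2)^2\big).
\]
This function is admissible and vanishes at $\ii$. It is holomorphic near $[\frac12,\frac32]$ and positive on that interval, because $\beta(\ii/2)^2<0$. Fix the absolute constant $C_0$ so that $\chi\geq3$ and $|(1/\chi)'|\leq1$ there. Define $\varphi=x_0+\chi\Phi$. Then $\varphi(\ii)=x_0$ and $|\varphi|\leq C\Gamma$. On the imaginary axis $\chi$ and $\Phi$ are purely imaginary, so $\varphi$ is real.

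Given $x\in\Theta$, apply Step 1 to $y=(x-x_0)/\chi$ on $[\frac12,\frac32]$, and call the resulting point $t_x$. Then $|\varphi(t_x)-x|\leq Cr_{L+1}$ and $|\Phi(t_x)|\leq2$. Furthermore,
\[
|\varphi(t)-\varphi(t_x)|\leq C|\Phi(t)-\Phi(t_x)|+C\min\{1,|t-t_x|\}.
\]
By \eqref{eq:Phi}, the integral in \eqref{eq:curve} is at most $C\Gamma^\rho$.

\emph{Step 3: choosing the scales.} Let $\delta=c\epsilon\leq1/2$ with $c$ small. It remains to arrange $r_{L+1}\leq\delta$ and $\Gamma^\rho\leq C\delta^\rho\nu(1/\delta)$.

For $\rho\geq d$, take all $\theta_l=1/100$ and all $\Lambda_l=\Lambda$. Then
\[
r_{L+1}\leq4(1.2/\Lambda)^L,\qquad\Gamma\leq C\Lambda^{d/\rho}\sum_{l=0}^{L-1}\big(1.2\,\Lambda^{d/\rho-1}\big)^l.
\]
If $\rho>d$, a large constant $\Lambda$ gives $\Gamma\leq C$ for every $L$, and we take $L$ large. If $\rho=d$, take $L=\lceil\sqrt{\log(1/\delta)}\rceil$ and $\Lambda=\lceil100\delta^{-1/L}\rceil$. Then $r_{L+1}\leq\delta$ and $\Gamma\leq C\exp(2\sqrt{\log(1/\delta)})$.

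For $\rho<d$, count the levels from the fine end by $m=L+1-l$, and put $\theta_l=1/(100m^2)$. The product of the $\kappa_l$ is then at most an absolute constant $\kappa$. Let $b_m=2^{7m^{16}}$, $\Pi_m=b_1\cdots b_m$ and $X=\max\{b_1,\kappa/\delta\}$. Choose $L$ with $\Pi_L\leq X<\Pi_{L+1}$. Set $\Lambda_l=b_m$ for $l\geq2$, and $\Lambda_1=\lceil X/\Pi_{L-1}\rceil$. Then
\[
1/\theta_l\leq b_m\leq\Lambda_l\leq b_mb_{m+1},\qquad X\leq Q_L\leq2X,\qquad Q_l=Q_L/\Pi_{m-1}.
\]
So $r_{L+1}\leq\kappa/X\leq\delta$. Using $r_l\leq\kappa\Lambda_l/Q_l$ and $E(\theta_l)\leq e^{Cm^{16}}$, we get
\[
\Gamma\leq CX^{d/\rho-1}\sum_{m\geq1}b_mb_{m+1}e^{Cm^{16}}\,\Pi_{m-1}^{-(d/\rho-1)}.
\]
The series converges, because $\log\Pi_{m-1}\geq c(m-1)^{17}$ and $d/\rho>1$. Hence $\Gamma^\rho\leq C\delta^{\rho-d}$.
\end{proof}

\subsection{Sampling in a small ball}

\begin{theorem}\label{thm:probe}
Let $\mu_k=k^{1-1/\rho}$ with $\rho\geq1$, and let $d,a\geq1$. Every nonempty open $U\subset(0,1)^d$ contains an $a$-probe of at most $C\nu(a)$ points. The constant does not depend on $U$.
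\end{theorem}
\begin{proof}
For $d=1$ this is Lemma~\ref{lem:rays}. Let $d\geq2$. If $\rho=1$, replace it by $3/2$; this enlarges $\F(a)$ and leaves $\nu$ unchanged.

Let $h\in\F(a)$ and $x\in\Theta$. The Taylor series of $h$ at $x$ is dominated by $\sum_ks^k(k!)^{-1/\rho}$, where $s=da|z-x|$, and its remainders on $\Theta$ tend to zero. So $h$ extends to an entire function. Since $s^k(k!)^{-1/\rho}=2^{-k}((2s)^{\rho k}/k!)^{1/\rho}$, we have
\begin{equation}\label{eq:growth}
|h(z)|\leq2\exp\big((2da|z-x|)^\rho\big)\qquad(z\in\mathbb{C}^d).
\end{equation}
Also $|h(z)-h(x)|\leq1/4$ whenever $da|z-x|\leq1/5$.

Take $\varphi$ from Proposition~\ref{prop:curve} with $x_0\in U$ and $\epsilon=1/(10da)$. The integral in \eqref{eq:curve} is at most $\epsilon^\rho V$ for some $1\leq V\leq C\nu(a)$ independent of $x$. Let $n=\lceil24V\rceil$. Since $\varphi$ is real on the imaginary axis and $\varphi(\ii)=x_0$, there are distinct $y_1,\ldots,y_n\in[1,2]$ with $\varphi(\ii y_k)\in U$. Let $Z$ consist of these images.

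Suppose $h$ vanishes on $Z$, and fix $x\in\Theta$. Put $\eta=1/V$ and $\zeta_x=t_x+\ii\eta$. Let $\omega$ be the Poisson measure of $\zeta_x$ on $\R$. Its density is at most $\eta/(t-t_x)^2$, so \eqref{eq:curve} gives
\[
\Big(\int|\varphi-x|^\rho\,d\omega\Big)^{1/\rho}\leq2\epsilon=\frac1{5da}.
\]
By the Poisson formula, $|\varphi(\zeta_x)-x|\leq1/(5da)$. With $F=h\circ\varphi$, it follows that $|h(x)|\leq\frac14+|F(\zeta_x)|$.

The function $F$ is bounded and holomorphic in $\Hp$, and vanishes at the zeros of the Blaschke product $b(\zeta)=\prod_k(\zeta-\ii y_k)/(\zeta+\ii y_k)$. We have
\[
\Big|\frac{\zeta_x-\ii y_k}{\zeta_x+\ii y_k}\Big|^2=1-\frac{4\eta y_k}{t_x^2+(\eta+y_k)^2}\leq1-\frac\eta3,
\]
so $|b(\zeta_x)|\leq e^{-n\eta/6}\leq e^{-4}$. The function $\log|F/b|$ is subharmonic and bounded above, and $|b|=1$ on $\R$. Together with \eqref{eq:growth}, this gives
\[
|F(\zeta_x)|\leq e^{-4}\exp\int\log|F|\,d\omega\leq2e^{-4}\exp\big((2/5)^\rho\big)\leq2e^{-3.6}.
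\]
Hence $|h(x)|\leq\frac14+2e^{-3.6}<\frac12$.
\end{proof}

\subsection{Optimizing entire functions}
With these probes, the anchor can be chosen greedily. Let $q=\lceil\max(d,\rho)\rceil+2$ and $K=K_q(1+M_q)$. Run Algorithm~\ref{alg} with the $K2^j$-probes of Theorem~\ref{thm:probe} and $n_j=\lceil C\nu(2^j)\rceil$. Take $\hat x_0$ arbitrary, and let $\hat x_{j+1}$ minimize $g_j$ over $\Theta$.

\begin{theorem}\label{thm:entire}
This algorithm has $R_\infty(f)\leq CB\nu(A)$ for all $A\geq1$, $B>0$ and $f\in B\F(A)$.
\end{theorem}
\begin{proof}
Write $a=2^j$. We claim that every smooth $h$ vanishing on $Z_j$ satisfies
\begin{equation}\label{eq:boost}
|h|_0\leq\|h\|_{a,q}.
\end{equation}
Otherwise $\tilde h=h/|h|_0$ has $|\tilde h|_0=1$ and $|\tilde h|_k\leq a^kM_k$ for all $k\geq q$. Lemma~\ref{lem:LK} with $\lambda=1/a$ gives $|\tilde h|_k\leq Ka^k$ for $1\leq k<q$. So $\tilde h\in\F(Ka)$, which is impossible because $Z_j$ is a $Ka$-probe.

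For $a\geq A$ we have $\|f\|_{a,q}\leq B(A/a)^q$. So \eqref{eq:boost} gives $|f-g_j|_0\leq3B(A/a)^q$, and thus
\[
f(\hat x_{j+1})-f_*\leq6B(A/2^j)^q.
\]
Let $j_0$ be the least $j$ with $2^j\geq A$. By \eqref{eq:probecost},
\[
R_\infty(f)\leq2dBA+2B\sum_{j\leq j_0}n_j+6B\sum_{j\geq j_0}n_{j+1}(A/2^j)^q.
\]
For $a,\lambda\geq1$ we have $\nu(a)\geq a$, $\nu(2a)\geq2\nu(a)$ and $\nu(\lambda a)\leq C\lambda^{q-1}\nu(a)$. So each of the three terms is at most $CB\nu(A)$.
\end{proof}

This proves Result~\ref{res3}.

\section{Extensions}

\subsection{The Gaussian kernel with unknown hyperparameters}
Let $\mathcal H_\ell$ be the reproducing kernel Hilbert space on $\Theta$ of $k(x,y)=\exp(-\|x-y\|_2^2/2\ell^2)$, where $0<\ell\leq1$.

\begin{corollary}
One algorithm, which knows only $d$, satisfies the following for all $\ell$ and all $f\in\mathcal H_\ell$:
\[
R_\infty(f)\leq C\|f\|_{\mathcal H_\ell}\cdot\begin{cases}\ell^{-2},&d=1,\\ \ell^{-2}\exp\big(4\sqrt{\log(1/\ell)}\big),&d=2,\\ \ell^{-d},&d\geq3.\end{cases}
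\]
For $\ell\leq c$, every deterministic algorithm has total regret at least $cB\ell^{-d}$ on some $f$ with $\|f\|_{\mathcal H_\ell}\leq B$, even if it knows $\ell$ and $B$.
\end{corollary}
\begin{proof}
If $\|f\|_{\mathcal H_\ell}\leq B$ and $\alpha$ has order $m$, the reproducing property gives
\[
|\partial^\alpha f|\leq B\ell^{-m}\prod_i\sqrt{(2\alpha_i-1)!!}\leq B(\sqrt2/\ell)^m\sqrt{m!}.
\]
So Theorem~\ref{thm:entire} applies with $\rho=2$ and $A=\sqrt2/\ell$.

For the lower bound, take $m\geq c\ell^{-d}$ grid points $z_i$ with spacing $C\ell$, so that their Gram matrix has norm at most $2$. Write $k_i=k(z_i,\cdot)$. Answer $0$ to the first $n=\lfloor m/4\rfloor$ queries, and let $\Pi$ project onto the span of the kernel sections at these queries. Then $\sum_i\|\Pi k_i\|^2\leq2n\leq m/2$, so $\|k_i-\Pi k_i\|^2\geq1/2$ for some $i$. The function $f=-B(k_i-\Pi k_i)$ has norm at most $B$, vanishes at the queries, and has $f(z_i)\leq-B/2$. Its regret is at least $Bn/2$.
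\end{proof}

\subsection{Dealing with finite precision}
Extrapolation is ill-conditioned, but the algorithm does not need infinitely many digits. It is enough to know $O(t\log(t+1))$ bits after the binary point in the $t$th evaluation.

\begin{theorem}
For a power weight, suppose the $t$th evaluation has an arbitrary error of at most $(t+1)^{-C_1t}$, where $C_1=C_1(d,\rho)$ is large enough. Then one algorithm has $R_\infty(f)\leq CB\nu(A)+C$ for all $A\geq1$, $B>0$ and $f\in B\F(A)$.
\end{theorem}
\begin{proof}
We first choose $Z_j$ so that the probe conclusion needs only $|h|\leq\xi_j$ on $Z_j$, where $\xi_j=(2n_j)^{-Cn_j}$. Write $n=n_j\geq2^j$. The set $U_j$ contains an open cube of side $n^{-2}$; let $x_0$ be its center. Put $\gamma=cn^{-4}$.

If $d\geq2$, Cauchy's estimate gives $|\varphi'|\leq Cn$ on $[\ii,2\ii]$. So we may take $y_k=1+k\gamma$ in Theorem~\ref{thm:probe}. Let $b_k$ be $b$ with its $k$th factor omitted. Then $|b_k(\ii y_k)|\geq(\gamma/4)^n$, so $\sum_kF(\ii y_k)b_k/b_k(\ii y_k)$ is bounded by $n\xi_j(4/\gamma)^n\leq1/8$. Subtracting this function from $F$ restores the zeros and raises the factor $2$ from \eqref{eq:growth} to at most $3$. The proof then gives $|h(x)|\leq\frac14+\frac18+3e^{-3.6}<\frac12$.

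If $d=1$, space the parameters $t$ in Lemma~\ref{lem:rays} by $\gamma$. The Lagrange interpolant $P$ of $u$ and all its derivatives are bounded on $[0,1]$ by $n\xi_j\,n!\,(2/\gamma)^n\leq1/100$. The argument of that lemma applies to $(u-P)/1.01$ and gives $|u|\leq1.01/e+0.01<1/2$. The two segments cover $\Theta$.

Now repeat points if necessary, so that stage $j$ has exactly $n_j$ queries. Its queries occur at times $t\geq cn_j$. For large $C_1$, their errors are therefore at most $e_j=\xi_j2^{-jq}$. In the fitting step, require agreement with the reported values only within $e_j$. Then $f$ remains feasible, and $h=f-g_j$ has $|h|\leq2e_j$ on $Z_j$. The proof of \eqref{eq:boost} gives $|h|_0\leq\max\{\|h\|_{2^j,q},2^{1-jq}\}$. This adds at most $4\sum_jn_{j+1}2^{-jq}\leq C$ to the regret.
\end{proof}

\section{Limitations}
(1) The quantitative lower bounds are for deterministic algorithms; only the existence criterion is proved for randomized ones. (2) A factor $\exp(O(\sqrt{\log A}))$ remains open when $\rho=d\geq2$. For general weights and $d\geq2$, the bounds also differ by a power of $A$. (3) The weight $\mu$ must be known, and the precision must grow with time. The results do not extend to noise of fixed variance. (4) We count evaluations and not computation. The constants in Proposition~\ref{prop:curve} are very large, so the construction establishes what is possible rather than a practical method.

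\section{Conclusion}
Global optimization can have finite total regret without a known regularity constant, and among Denjoy--Carleman classes this happens exactly in the quasianalytic case. In one dimension, the price is the Bang degree. In higher dimensions, a holomorphic space-filling curve lets all regions of the domain share the same local samples. For entire functions of order below the dimension, this reduces the price of unknown regularity to a constant factor.

\end{document}
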